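\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}

\begin{document}

\noindent{\Large\bf Globally stable motifs of threshold-linear networks}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} The graph of a competitive threshold-linear network with uniform input records which inhibitory weights are weaker than the leak and which are stronger. We determine all directed graphs that force the network to have a globally asymptotically stable fixed point, whatever the weights. They form three explicit families, and the fixed point never has more than three active neurons. For $n\ge5$ nodes, every other graph has a periodic orbit for some choice of weights, with at most two exceptions for each $n$. These two graphs can have several fixed points, and we leave open whether they can oscillate. Thus an architecture that rules out oscillations must, apart from these cases, also rule out multistability.

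\tableofcontents

\section{Introduction}

The wiring of a neural circuit is often known much better than its synaptic weights. It is therefore useful to know which wiring diagrams guarantee a given behavior for all weights. The most basic such behavior is convergence to a single steady state. For linear systems this is the classical problem of sign stability \cite{QR,JKD}. Here we solve it for competitive threshold-linear networks (TLNs),
\begin{equation}\label{eq:tln}
\dot x_i=-x_i+\Big[\sum_{j=1}^nW_{ij}x_j+1\Big]_+,\qquad x\in\RR^n_{\ge0},
\end{equation}
where $W_{ii}=0$ and $W_{ij}<0$ for $i\ne j$. The uniform positive input has been scaled to $1$. We say that $W$ {\it has graph} $G$ if, for $i\neq j$,
$$W_{ij}>-1\ \text{ when }j\to i,\qquad W_{ij}<-1\ \text{ when }j\not\to i.$$
No further nondegeneracy condition is imposed. A {\it source} receives no edges, a {\it sink} sends none, and a {\it target} receives an edge from every other node. A {\it clique} contains all edges in both directions.

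Curto, Langdon and Morrison \cite{CLM} classified the {\it robust motifs}, the graphs that determine the supports of the fixed points. Apart from four small graphs, these have a target and consist of a directed acyclic graph (DAG) feeding a single node (DAG1) or a $2$-clique (DAG2). Fixed points served there as a proxy for dynamics, and all networks in DAG1 and DAG2 were expected to converge. Lienkaemper \cite[Chapter 10]{L} stated this as a conjecture. She established it for the ``shallow'' graphs in DAG1, and for DAG1 networks close to the two-valued combinatorial model of \cite{MDIC}. Other results on convergence \cite{HSS} and on periodic orbits \cite{BCRR} concern symmetric weights or particular architectures. We ask about the trajectories themselves, for every graph.

\begin{definition}
A graph $G$ is {\it globally stable} if, for every $W$ with graph $G$, the network \eqref{eq:tln} has an asymptotically stable fixed point that attracts all of $\RR^n_{\ge0}$. We say that $G$ {\it can oscillate} if some $W$ with graph $G$ has a nonconstant periodic orbit.
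\end{definition}

Our main result characterizes the first property completely.

\begin{theorem}\label{thm:main}
A directed graph $G$ is globally stable if and only if it is of one of the following types.
\begin{itemize}
\item[I.] $G$ has one, two or three targets, and every edge starts at a source or ends at a target.
\item[II.] $G$ has a target, and the nodes that are not sources form a clique of size at most $3$.
\item[III.] Exactly three nodes $j,t,u$ are not sources, the edges among them are $j\to t$ and $t\leftrightarrow u$, and every source sends edges to both $t$ and $u$.
\end{itemize}
\end{theorem}

The types overlap, and they can be recognized in time $O(n^2)$. Type I with a single target is Lienkaemper's shallow family.

A graph might fail to be globally stable only because it allows several fixed points, while still forcing each trajectory to converge. This would be the ideal architecture for an associative memory. Our second theorem shows that there are almost no candidates. Let $Q^k_n$ be the graph on $n$ nodes consisting of $k$ targets, two nodes $a,b$, and $n-k-2$ sources, whose only edges are $a\leftrightarrow b$ and the edges into the targets.

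\begin{theorem}\label{thm:dichotomy}
Let $G$ have $n\ge5$ nodes, and suppose that $G$ is not $Q^1_n$ or $Q^2_n$. Then either $G$ is globally stable or $G$ can oscillate.
\end{theorem}

We do not know whether $Q^1_n$ and $Q^2_n$ can oscillate. The periodic orbits in Theorem~\ref{thm:dichotomy} are obtained by tuning the weights, and we make no claim about their stability or their persistence under changes of $W$.

The two theorems show how far fixed points can serve as a proxy for dynamics. Global stability does not imply robustness, since the graphs of types I and II that contain a $3$-clique are not robust motifs. Nor does robustness imply global stability. The path $1\to2\to3$ together with a target sink belongs to DAG1, but it can oscillate (Proposition~\ref{prop:patterns}), so the conjecture above is false. Finally, every flexible motif on at least five nodes can oscillate. By \cite{CLM}, these are the graphs of that size that lack a source or lack a target.

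The article is organized as follows. Section~\ref{sec:prelim} introduces the coordinates used in the convergence proofs, and Section~\ref{sec:conv} shows that types I--III are globally stable. Section~\ref{sec:centers} constructs small oscillations around fixed points. Section~\ref{sec:sliding} constructs oscillations in which neurons switch off and on, and which can involve neurons that are silent at every fixed point. In Section~\ref{sec:proofs} we combine these results to prove Theorems~\ref{thm:main} and~\ref{thm:dichotomy}.

\section{Preliminaries}\label{sec:prelim}

We write $\tau$ for time, and set $w_{ij}=-W_{ij}$ for $i\ne j$ and $w_{ii}=1$. Trajectories of \eqref{eq:tln} are bounded. Along a trajectory, define
$$y=Wx+\one,\qquad r=[y]_+,\qquad F_i=1-\sum_kw_{ik}r_k,\qquad Z=1-\sum_kr_k.$$
Then $\dot x=-x+r$ and
\begin{equation}\label{eq:y}
\dot y_i=F_i+[-y_i]_+.
\end{equation}
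Node $i$ is {\it on} if $r_i>0$. Derivatives of Lipschitz functions are understood almost everywhere, and we use the fact that two such functions have the same derivative almost everywhere on the set where they agree. Thus $\dot r_i=F_i$ when $i$ is on, and $\dot r_i=0$ otherwise.

Let $\delta>0$ be the minimum of $1$ and the numbers $|w_{ij}-1|$ with $i\neq j$. For a source $s$ and a target $t$,
\begin{equation}\label{eq:st}
F_s\le Z-\delta\sum_{k\ne s}r_k,\qquad F_t\ge Z+\delta\sum_{k\ne t}r_k.
\end{equation}
Let $M$ be the maximum of $r_s$ over all sources. Then $\dot M\le Z$ whenever $M>0$. We say that {\it the sources die} if $M\to0$, in which case $x_s\to0$ for every source. This happens if some bounded Lipschitz function $\Lambda$ satisfies
\begin{equation}\label{eq:crit}
\dot\Lambda\ge\delta M\quad\text{at all large times,}
\end{equation}
because $M$ is then both integrable and Lipschitz.

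The next lemma is a dynamical form of the source--target domination of \cite{CLM}. The use of differences of firing rates as Lyapunov functions goes back to \cite[Section 10.2]{L}.

\begin{lemma}\label{lem:dom}
(i) If $F_k\ge F_s$ on a time interval and $y_k\ge y_s$ at its start, then $y_k\ge y_s$ throughout.

(ii) Let $n\geq2$ and let $t$ be a target. After a finite time, $y_t\ge y_s$ for every source $s$, and $\dot r_t-\dot M\ge\delta M$ whenever $M>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:y}, $\dot y_k-\dot y_s\ge F_k-F_s$ whenever $y_k\le y_s$. This gives (i). By \eqref{eq:st}, $F_t-F_s\ge\delta\sum_kr_k$. The integral of $\sum_k r_k$ diverges: otherwise $r\to0$, hence $x\to0$ and $y\to\one$, a contradiction. So $y_t\ge y_s$ from some time on. After that time, $M>0$ implies that $t$ is on, and $\dot r_t-\dot M\ge F_t-Z\ge\delta M$.
\end{proof}

\section{Convergence for types I, II and III}\label{sec:conv}

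We first treat cliques of size at most three. We then show that in each of the three types the activity collapses onto such a clique.

\subsection{Small cliques}

For the $3$-clique, $I-W$ can have negative determinant, so the flow need not contract distances. It does contract areas, and we adapt the argument of Hartman and Olech \cite{HO} (see also \cite{LM}) to our nonsmooth vector field.

\begin{proposition}\label{prop:clique}
Cliques of size at most $3$ are globally stable, and their fixed points are exponentially stable.
\end{proposition}

\begin{proof}
For $n\le2$, the map $x\mapsto[Wx+\one]_+$ is a contraction in the maximum norm, which gives the result. Let $n=3$.

{\it Step 1: areas contract.} Let $J=-I+\Gamma W$, where $\Gamma(\tau)$ is measurable and diagonal with entries in $[0,1]$. If $\xi$ and $\zeta$ solve the linear equation with matrix $J$, then
$$\tfrac{d}{d\tau}(\xi\times\zeta)=-(2I+W^T\Gamma)(\xi\times\zeta).$$
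The absolute row sums of $W^T\Gamma$ are at most $2\max|W_{ij}|<2$. So $\xi\times\zeta$ decays exponentially, uniformly in $\Gamma$. The velocity $v=\dot x$ of a trajectory solves $\dot v=Jv$ for any $\Gamma$ such that $\Gamma_{ii}=1$ where $y_i>0$ and $\Gamma_{ii}=0$ where $y_i<0$. Indeed, $(Wv)_i=0$ almost everywhere on $\{y_i=0\}$.

{\it Step 2: every fixed point $x^*$ is exponentially stable.} A single node cannot support a fixed point of the clique, so we may assume $x_1^*,x_2^*>0$. Near $x^*$, the vector field is a positively homogeneous function $f$ of $\xi=x-x^*$, with one or two linear pieces. The piece with node $3$ off has eigenvalues $-1$ and $-1\pm\sqrt{w_{12}w_{21}}$, all negative.

The piece $-I+W$ occurs only if $(I-W)x^*=\one$. With $a_{ij}=1-w_{ij}>0$, Cramer's rule then gives
\begin{align*}
x_1^*\det(I-W)&=a_{32}(a_{13}-a_{23})+a_{12}a_{23},\\
x_2^*\det(I-W)&=a_{31}(a_{23}-a_{13})+a_{21}a_{13}.
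\end{align*}
At least one of these is positive, so $\det(-I+W)<0$. By Step 1, the sum of any two eigenvalues of $-I+W$ has negative real part. Together, these facts exclude a real eigenvalue $\ge0$.

It follows that $\xi\cdot f(\xi)<0$ whenever $\xi\ne0$ and $\xi\times f(\xi)=0$. By compactness and homogeneity, there are $c,C>0$ with
$$\xi\cdot f(\xi)\le-c|\xi|^2+C|\xi\times f(\xi)|.$$
Along a solution of $\dot\xi=f(\xi)$, both $\xi$ and $\dot\xi$ solve one linear equation of the kind in Step 1. Hence $|\xi\times f(\xi)|/|\xi(0)|^2$ decays exponentially, uniformly in $\xi(0)$, and so does $|\xi|^2/|\xi(0)|^2$.

{\it Step 3: there is one basin.} Fix a forward invariant box $[0,R]^3$, with $R\ge1$. It contains a fixed point by Brouwer's theorem, and only finitely many by Step 2. Choose $\rho>0$ so that the $2\rho$-ball around each lies in its basin. Outside the $\rho$-balls, $|v|$ is bounded below.

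Consider a trajectory that avoids the $\rho$-balls up to time $T$. Difference quotients of the flow with respect to the initial condition solve linear equations as in Step 1. Taking weak limits of the matrices $\Gamma$, we see that any limit $\xi$ of such quotients solves $\dot\xi=J\xi$, for a $J$ that also satisfies $\dot v=Jv$. Write $\xi=\alpha v+\xi^\perp$ with $\xi^\perp\perp v$. Then $|\xi^\perp|=|\xi\times v|/|v|$ decays exponentially, and
$$\dot\alpha=(v\cdot J\xi^\perp+\xi^\perp\cdot Jv)/|v|^2.$$
Hence $|\xi(T)|\le C'|\xi(0)|$, with $C'$ independent of $T$ and of the trajectory.

Suppose that $x$ lies in no basin, so that its trajectory avoids the $2\rho$-balls. Let $|x'-x|<\rho/C'$. As long as the image of the segment $[x,x']$ avoids the $\rho$-balls, its length is at most $C'|x'-x|<\rho$. It therefore avoids them forever, and $x'$ lies in no basin. So the basins, and the complement of their union, are disjoint open subsets of the box. The box is connected, so it is a single basin.
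\end{proof}

\subsection{Extinction of sources}

The difference $r_t-M$ increases while some source is on, but it can decrease while all sources are off. The following function accounts for these losses.

\begin{lemma}\label{lem:lyap}
Partition the nodes that are not sources into sets $J$ and $C$, where $C$ contains a target and the nodes of $J$ receive edges only from sources. Suppose that along a trajectory, at all large times,
\begin{equation}\label{eq:star}
F_c\ge Z\quad\text{and}\quad y_c\ge y_s\qquad\text{for all $c\in C$ and all sources $s$.}
\end{equation}
Then the sources die.
\end{lemma}

\begin{proof}
Let $E=1-\sum_{k\in J\cup C}r_k$. Then $Z\le E-M$, and $F_j\le E$ for $j\in J$. Define
$$\Lambda=\min\Big\{\sum_{c\in C}r_c,\ 1-\sum_{j\in J}r_j\Big\}-|C|\,M.$$
Where $E<0$, the minimum is its second entry. There $\dot r_j\le0$ and $\dot M\le-M$, so $\dot\Lambda\ge M$.

Where $E\ge0$, we have $\Lambda=\sum_c(r_c-M)$, and each term has nonnegative derivative. Indeed, if $M>0$ then $c$ is on and $\dot r_c\ge Z\ge\dot M$, while if $M=0$ then $F_c\ge Z=E\ge0$. By Lemma~\ref{lem:dom}(ii), the target contributes at least $\delta M$. Thus \eqref{eq:crit} holds.
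\end{proof}

\begin{proposition}\label{prop:die}
In a graph of type I, II or III with $n\geq2$, the sources die along every trajectory.
\end{proposition}

\begin{proof}
We start the trajectory after the times given by Lemma~\ref{lem:dom}(ii).

\underline{Type I}. Apply Lemma~\ref{lem:lyap}, with $C$ the set of targets.

\underline{Type II}. Let $C$ be the clique and $t$ a target. If $Z\ge0$ at all times when $M=0$, then $\Lambda=r_t-M$ satisfies \eqref{eq:crit}. Otherwise, $M=0$ and $Z<0$ at some time. As long as $Z<0$, the sources remain off, so $F_c\ge Z$ for $c\in C$ and $\dot Z\le-|C|Z$. Thus $Z$ never reaches $0$, and the sources remain off forever.

\underline{Type III}. Let $E=1-r_j-r_t-r_u$ and $\varphi=1-r_t-w_{tu}r_u-w_{tj}r_j$. Then $E\le\varphi$, $F_k\le\varphi$ for all $k\ne u$, and $F_t=\varphi$ when $M=0$.

If $\varphi<0$ at all large times, then $\dot M\le-M$ and we are done. So we may assume that $\varphi\ge0$ initially. If $\varphi\ge0$ whenever $M=0$, then $r_t-M$ satisfies \eqref{eq:crit}. It remains to consider a time $\tau_1$ with $M=0$ and $\varphi<0$. We will show that from then on $u$ satisfies \eqref{eq:star}, although it is not a target.

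Let $\tau_0$ be the last zero of $\varphi$ before $\tau_1$. On $[\tau_0,\tau_1]$, all $r_k$ with $k\ne u$ are nonincreasing. Since $\varphi$ has decreased, $r_u(\tau_1)>r_u(\tau_0)$, and so $F_u>0$ somewhere in this interval. Moreover, $\dot F_u\ge-\dot r_u\ge-[F_u]_+$ there. Hence at time $\tau_1$ we have $F_u>0$, and $y_u>0\ge y_s$ for all sources.

Put $\beta=1-w_{ut}\in(0,1)$, $\gamma=w_{uj}-1>0$ and $p=\beta r_t-\gamma r_j$. Since every source sends an edge to $u$,
$$Z+p\le F_u\le E+p.$$
Define
$$H=p-(\beta+2\gamma)M+\min\{\beta E,-\gamma E\}.$$
At time $\tau_1$ we have $E<0$, so $H=p+\beta E>F_u>0$. As long as $H>0$, we have $p>0$ and $F_u\ge Z$, so $u$ satisfies \eqref{eq:star} by Lemma~\ref{lem:dom}(i). We estimate $\dot H$ during this period.

Where $E\ge0$,
$$H=(\beta+\gamma)(r_t-M)+\gamma(r_u-M)-\gamma,$$
and $\dot H\ge0$ as in the proof of Lemma~\ref{lem:lyap}. Where $E<0$,
$$H=\beta(1-r_u)-(\beta+\gamma)r_j-(\beta+2\gamma)M.$$
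Here $\dot r_j\le0$, $\dot M\le-M$, and $\dot r_u\le[E+p]_+\le H+(\beta+2\gamma)M$. Therefore
$$\dot H\ge-\beta H+(1-\beta)(\beta+2\gamma)M\ge-\beta H.$$
So $H$ stays positive forever, and Lemma~\ref{lem:lyap} applies with $J=\{j\}$ and $C=\{t,u\}$.
\end{proof}

\begin{proposition}\label{prop:suff}
Graphs of types I, II and III are globally stable.
\end{proposition}

\begin{proof}
Assume $n\geq2$. Let $C$ be the set of targets in type I, the clique in type II, and $\{t,u\}$ in type III. In each case $C$ is a clique of size at most $3$ with no outgoing edges. Extend its fixed point by zeros to a vector $x^*$. Since $\sum_c x_c^*\ge1$, all nodes outside $C$ have $y_k<0$ at $x^*$. Near $x^*$ they decay exponentially, so $x^*$ is an asymptotically stable fixed point by Proposition~\ref{prop:clique}.

If $G$ has no source, then $G$ is the clique $C$. Otherwise, deleting the sources leaves either $C$ or a smaller graph of type II with the same clique, and we use induction. By Proposition~\ref{prop:die}, every $\omega$-limit set consists of trajectories of this smaller network. These converge to $x^*$, so the limit set contains $x^*$. Since $x^*$ is asymptotically stable, the original trajectory converges to it.
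\end{proof}

\section{Oscillations around fixed points}\label{sec:centers}

All of our oscillations use weights of the form
\begin{equation}\label{eq:weak}
W=I-\one\one^T+\eps A
\end{equation}
on the nodes that take part, where $A$ has zero diagonal and $\eps$ is small. Call such an $A$ {\it compatible} with $G$ if $A_{ij}\ge0$ when $j\to i$ and $A_{ij}\le0$ when $j\not\to i$. If the inequalities are strict for $i\neq j$, then $W$ has graph $G$ for $\eps>0$. For $\eps<0$ it has the complementary graph.

Near a fixed point at which no $y_i$ vanishes, the dynamics are linear. If the Jacobian has a nonzero imaginary eigenvalue, we call the fixed point a {\it center}. A center is surrounded by periodic orbits.

\begin{proposition}\label{prop:center}
Let $H$ be a graph with no source. Suppose that either $H$ has at least four nodes and is not $Q^2_4$, or $H$ has three nodes, contains a directed $3$-cycle, and is not a clique. Then every graph containing $H$ as an induced subgraph can oscillate, and so can the complement of $H$.
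\end{proposition}

\begin{proof}
If $Aq=\kappa\one$ with $q>0$ and $\kappa>0$, then $x=q/(\sum_iq_i-\eps\kappa)$ is a fixed point of \eqref{eq:weak} with full support. For $\eps>0$ it has $\sum_ix_i>1$. Any additional node is then strictly off if its incoming weights are close to $-1$, whatever its edges. For $\eps<0$, an additional source can be kept strictly off by strong inhibition.

It therefore suffices to make $x$ a center, for either sign of $\eps$. We may also delete some targets of $H$ first, since these are sources of the complement. Let $n$ be the number of nodes used. Call $\pi_k\in\RR^n$ a {\it row for} $k$ if it has the signs of the $k$th row of a compatible matrix and its entries sum to $1$. Since $H$ has no source, every node has rows, including rows with strict signs.

{\it Step 1: a criterion.} Let $t,b,u$ be distinct nodes with $t\to u$ and $b\not\to u$. Suppose there are rows $\pi_t,\pi_b$ and a vector $\rho$ such that
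\begin{equation}\label{eq:rho}
\rho_u<0,\qquad\rho_l>0\ \ (l\ne u),\qquad\rho_t=\rho_b,\qquad K:=(\pi_t-\pi_b)\cdot\rho>0.
\end{equation}
Choose any rows for the other nodes. For $L$ large and $c$ near $0$, set $q_u=(1-n)/\rho_u$, $q_l=1/\rho_l$ for $l\ne u,b$, and $q_b=((L+c)q_t-1/L)/L$. Define
$$A_{kl}=\frac{\pi_{kl}}{Lq_l}\quad(k\ne u),\qquad A_{ut}=L+c,\qquad A_{ub}=-L,$$
with zeros in the rest of row $u$. Then $A$ is compatible and $Aq=\one/L$.

Consider the linear flow of the orthogonal compression of $A$ to $\one^\perp$. For $\xi\in\one^\perp$, use the coordinates $\xi_t$, $z=L(\xi_t-\xi_b)$, and $\zeta_k=\xi_k-\xi_t$ for $k\ne t,b,u$. As $L\to\infty$, the equations converge to
$$n\dot\xi_t=-z-c\,\xi_t,\qquad\dot z=K\xi_t+(\text{a linear form in }\zeta),\qquad\dot\zeta=0.$$
Their nonzero eigenvalues are the roots of $n\nu^2+c\nu+K$. Hence, for large $L$, a simple nonreal pair crosses the imaginary axis as $c$ varies.

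This persists if we make the signs strict by adding a small multiple of $(\pi'_{kl}/q_l)$, where the $\pi'_k$ are strict rows. The Jacobian $-\one\one^T+\eps A$ has eigenvalues $\eps(\nu+o(1))$, where $\nu$ runs over those of the compression. So for small $\eps$ of either sign, some $c$ gives a center.

{\it Step 2: when the criterion applies.} Condition \eqref{eq:rho} can be met in each of the following cases. Here $e_i$ is the $i$th unit vector.
\begin{itemize}
\item[(a)] There are edges $i\to t$ and $k\to b$ with $i\notin\{u,k\}$ and $(i,k)\ne(b,t)$. Take $\pi_t=e_i$, $\pi_b=e_k$ and $\rho_i>\rho_k$.
\item[(b)] Some $i\notin\{u,b\}$ has $i\not\to b$. Pick $k\to b$, and take $\rho_i>\rho_k$ and $\pi_b=e_k+R(e_k-e_i)$ with $R$ large.
\end{itemize}
In the three-node case, label the cycle $t\to u\to b\to t$ so that $b\not\to u$. Then (a) holds with $(i,k)=(b,u)$.

Now let $n\ge4$, and suppose that (a) and (b) fail for every triple. If $H$ is not a clique, some node $u$ is not a target, and there is an edge $t\to u$. By the failure of (b), each $b$ with $b\not\to u$ receives edges from all other nodes except possibly $u$. By the failure of (a), $u$ is then the only in-neighbor of $t$. In particular $t$ is not a target, and the same reasoning applies with $t$ and $u$ exchanged. So $t$ and $u$ receive edges only from each other, and all other nodes are targets. That is, $H=Q^{n-2}_n$. After deleting targets, it remains to treat the $4$-clique and $Q^3_5$.

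{\it Step 3: the two remaining graphs.} Choose $q>0$, points $\rho_l\in\mathbb C$, $m\in\mathbb C$ and $\omega>0$. Put
$$g=\frac{\sum_lq_l\rho_l-\eps m}{\sum_lq_l-\eps},\qquad\xi_k=q_k(\rho_k-g).$$
Suppose that each $k$ has a strict row with $\pi_k\cdot\rho=m+\mathrm i\omega\xi_k$, and let $A_{kl}=\pi_{kl}/q_l$. Then $Aq=\one$. Since $\sum_k\xi_k=\eps(m-g)$, we also have $(-\one\one^T+\eps A)\xi=\mathrm i\eps\omega\xi$, so the fixed point is a center. In both examples below, the values of $\pi_k\cdot\rho$ over strict rows form an open set, so it suffices to check the condition at $\eps=0$.

For the $4$-clique, take $q=(2,2,1,1)$, $\rho=(4,\mathrm i,-2,-8\mathrm i)$ and $m=\frac32\omega(1+\mathrm i)$. Then $g=1-\mathrm i$, and the four points $m+\mathrm i\omega\xi_k$ are
$$\tfrac\omega2\,(-1+15\mathrm i,\ \ -5-\mathrm i,\ \ 1-3\mathrm i,\ \ 17+\mathrm i).$$
For small $\omega$, the $k$th point is interior to the triangle with vertices $\rho_l$, $l\ne k$, as required.

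For $Q^3_5$, take $q=\one$ and $m=0$. Place the targets on the unit circle at angles $0$ and $\pm4\pi/5$. Place $a$ and $b$ at angles $\pm2\pi/5$, close to the origin. Any four of these points contain $0$ in the interior of their convex hull. So each target has a strict row with $\pi_k\cdot\rho=0$. Also, $\rho_b$ is a convex combination of $0$ and the three targets with positive coefficients. Solving this relation for $0$ gives a strict row for $a$, and similarly for $b$. The condition thus holds for small $\omega$.
\end{proof}

\section{Oscillations with switching neurons}\label{sec:sliding}

In a graph with a source and a target, the source is off at every fixed point \cite{CLM}. An oscillation that involves it must therefore switch it off and on. Three small patterns of edges make this possible. Edges that are not mentioned may be present or absent.

\begin{proposition}\label{prop:patterns}
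A graph can oscillate if it contains one of the following.
\begin{itemize}
\item[(A)] Distinct nodes $s,a,b,u$ with $s\to a\to u$, $a\to b$ and $b\not\to u$.
\item[(B)] Distinct nodes $t,u,j$, and further nodes $s,k$ (possibly equal to each other), with $t\leftrightarrow u$, $u\not\to j$, $s\to j$ and $k\not\to u$.
\item[(C)] A $3$-clique $\{t,u,v\}$ with no outgoing edges, and distinct further nodes $s,j$ with $s\to j$, $s\to t$ and $j\not\to u$.
\end{itemize}
\end{proposition}

We construct the orbits in the limit $\eps\to0$ of \eqref{eq:weak}, and then transfer them to the network.

\subsection{The weak coupling limit}

On the simplex $\Delta=\{q\ge0:\sum_iq_i=1\}$, consider
\begin{equation}\label{eq:pds}
\dot q=g+\lambda\one+\mu,\qquad g=Aq,\qquad\mu\ge0,\qquad\mu\cdot q=0.
\end{equation}
This is the projected dynamical system of a Lipschitz field on a polyhedron, so it has a unique forward solution from each point \cite{DN}. A related limit for saturating networks appears in \cite{RBDBC}. While $q$ has support $\sigma$,
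$$\lambda=-\frac1{|\sigma|}\sum_{i\in\sigma}g_i,\qquad\dot q_i=g_i+\lambda\ \ (i\in\sigma),\qquad g_i+\lambda\le0\ \ (i\notin\sigma).$$

\begin{lemma}\label{lem:approx}
Let $W=I-\one\one^T+\eps A_\eps$, where $A_\eps\to A$ as $\eps\downarrow0$, and let $z=1-\sum_ix_i$. For a suitable constant $N$ and small $\eps$, the set $S_\eps=\{x\ge0:|z|\le N\eps\}$ is forward invariant. If $x$ is a trajectory in $S_\eps$ and $q$ solves \eqref{eq:pds}, then on bounded intervals
$$|x(\tau/\eps)-q(\tau)|\le C|x(0)-q(0)|+o(1).$$
The estimate is uniform over bounded families of $A$ for which $A_\eps\to A$ uniformly.
\end{lemma}

\begin{proof}
We have $\dot x_i=\max\{-x_i,\ z+\eps(A_\eps x)_i\}$. Take $N>2\max_{i,j}|(A_\eps)_{ij}|$. All $\dot x_i$ are positive when $z=N\eps$ and nonpositive when $z=-N\eps$, so $S_\eps$ is invariant.

In slow time, $\dot x=A_\eps x+\lambda_\eps\one+\mu_\eps$ with $\lambda_\eps=z/\eps$. Here $0\le(\mu_\eps)_i\le2N$, and $(\mu_\eps)_i=0$ unless $x_i<2N\eps$. Therefore $(\mu_\eps-\mu)\cdot(x-q)\le\mu_\eps\cdot x=O(\eps)$, and $(\lambda_\eps-\lambda)\one\cdot(x-q)=O(\eps)$. It follows that
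$$\tfrac{d}{d\tau}|x-q|^2\le2\|A\|\,|x-q|^2+o(1),$$
and Gronwall's inequality applies.
\end{proof}

The same computation shows that solutions of \eqref{eq:pds} are Lipschitz in their initial points. The next lemma closes an orbit by tuning one parameter.

\begin{lemma}\label{lem:close}
Fix three nodes $\sigma$ of $G$. Suppose that the following depend continuously on $\xi\in[0,1]$: a compatible matrix $A$, a solution $q$ of \eqref{eq:pds} with $q(0)$ of support $\sigma$, affine coordinates $(\ell,h)$ on the face $\sigma$, and a time $T>0$. Assume that
\begin{itemize}
\item[(i)] on an interval $[T-d,T+d]$, with $d>0$ fixed, $q$ has support $\sigma$, $\dot\ell>0$, and $g_i+\lambda<0$ for all $i\notin\sigma$;
\item[(ii)] $\ell(q(T))=\ell(q(0))$ for all $\xi$, while $h(q(T))-h(q(0))$ has opposite strict signs at $\xi=0$ and $\xi=1$.
\end{itemize}
Then $G$ can oscillate.
\end{lemma}

\begin{proof}
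Let $A_\eps$ be obtained by adding $\pm\eps$ to the off-diagonal entries of $A$, so that the signs agree strictly with $G$. Extend $\ell$ and $h$ to $\RR^n$ as affine functions of the differences $x_i-x_k$ with $i,k\in\sigma$. Then $\ell$, $h$, $z$ and the $x_i$ with $i\notin\sigma$ are coordinates on $\RR^n$. Let $B$ be the box given by $|z|\le N\eps$ and $0\le x_i\le\eta$ for $i\notin\sigma$. For $(\beta,\xi)\in B\times[0,1]$, start the network at the point with box coordinates $\beta$ and with the same $\ell,h$ as $q(0)$.

First consider the solution of \eqref{eq:pds} from the corresponding point with $z=0$. It stays within $O(\eta)$ of $q$. When its support is $\sigma\cup\sigma'$, with $\sigma'$ nonempty and disjoint from $\sigma$, its total mass outside $\sigma$ has derivative
$$\frac3{3+|\sigma'|}\sum_{i\in\sigma'}\Big(g_i-\frac13\sum_{k\in\sigma}g_k\Big).$$
By (i), this is at most a negative constant on $[T-d,T+d]$. So for small $\eta$, that mass vanishes on $[T-d/2,T+d]$.

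Fix such an $\eta$ and let $\eps$ be small. By Lemma~\ref{lem:approx}, the network has box coordinates in $B$ throughout the latter interval of slow time. The nodes of $\sigma$ are on, so $z$ cancels from the derivatives of their differences, and $\dot\ell>0$. Hence $\ell$ returns to its initial value at a unique time in this interval, which depends continuously on $(\beta,\xi)$. Let $\beta'$ be the box coordinates at that time, and let $D$ be the change in $h$. By (ii), we may assume that $D>0$ for $\xi=0$ and $D<0$ for $\xi=1$. Brouwer's theorem gives a fixed point of
$$(\beta,\xi)\mapsto\big(\beta',\ \min\{1,[\xi+D]_+\}\big).$$
At this point $D=0$, so the trajectory is periodic. It is nonconstant because $\dot\ell>0$.
\end{proof}

The solutions below consist of finitely many arcs of linear systems. An arc ends in one of two ways. Either a coordinate reaches zero with negative speed, or $g_i+\lambda$ reaches zero with positive speed for an absent node $i$, which then enters with positive acceleration. Nodes with identical equations and initial values switch together. Such a sequence of arcs persists, with continuous switching times, under small changes in the coefficients and initial data that keep those nodes identical. We may therefore compute in convenient limits.

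\subsection{Patterns (A) and (B)}

Both orbits spiral away from an unstable focus, hit a face of $\Delta$, and slide back. This mechanism is familiar from planar Filippov systems \cite{KRG}. For $F>0$ and $0<\gamma\le1$, consider
\begin{equation}\label{eq:osc}
n\ddot X-\gamma\dot X+X=F,\qquad X(0)=\dot X(0)=0.
\end{equation}
Its characteristic roots are $\alpha\pm\mathrm i\omega$ with $\alpha,\omega>0$. Here $\dot X$ is a positive multiple of $e^{\alpha\tau}\sin\omega\tau$, and $X(2\pi/\omega)=F(1-e^{2\pi\alpha/\omega})<0$. So $X$ is positive until a first zero $T_0\in(\pi/\omega,2\pi/\omega)$, where $\dot X<0$. As $\gamma\downarrow0$, we have $\dot X(T_0)/F\to0$ and $T_0\to2\pi\sqrt n$.

In both constructions, the rows of $A$ outside $\sigma$ are zero. All nodes outside $\sigma$ then have the same coordinate, whose derivative is $\lambda$ while it is positive. In particular, $\lambda$ has integral zero over an excursion from the face $\sigma$.

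\begin{proof}[{\bf Proof of Proposition~\ref{prop:patterns}(A)}]
Let $\sigma=\{a,b,u\}$ and
$$g_a=q_s/L,\qquad g_b=3\beta q_a/L,\qquad g_u=Lq_a-(L+c)q_b,$$
where $\beta>0$ and $1/L<c\le c_1$. Write $q_s=\beta X$ and $\sum_ig_i=\beta P$. Then $\lambda=-\beta P/n$ off the face, and $\lambda=-\beta P/3$ on it. We start with $q_a=1/3$ and let $\beta\to0$, so that $q_a=1/3+O(\beta)$ throughout, and $q_b,q_u$ stay positive. In the limit,
$$\dot P=X-F-c\lambda/\beta+\dot X/L,\qquad F=1+c/L.$$
Thus an excursion from $X=P=0$ obeys \eqref{eq:osc} with $\gamma=c-1/L$. It lands on the face with $P=P_0:=-n\dot X(T_0)>0$. On the face, $\dot P=-F+cP/3$. For small $c_1$ we have $cP_0<3F$, so $P$ decreases to $0$ and the next excursion begins.

Take $\ell=-P$ and $h=q_b$, start on the face at $P=P_0/2$, and let $T$ be the duration of one circuit. Condition (i) of Lemma~\ref{lem:close} holds. Since $\dot q_b=g_b+\lambda$, the change in $h$ is
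$$\beta\big(T/L-S+o(1)\big),$$
where $S>0$ is the integral of $P/3$ over the time spent on the face.

At $c=c_1$, both $T$ and $S$ have positive limits as $L\to\infty$. Fix $L$ so large that $T/L<S$ there. As $c\downarrow1/L$, we have $S\to0$ and $T\to2\pi\sqrt n$, so $T/L>S$ at some $c_0\in(1/L,c_1)$. For small $\beta$, Lemma~\ref{lem:close} applies with parameter $c\in[c_0,c_1]$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:patterns}(B)}]
Let $\sigma=\{t,u,j\}$ and
$$g_t=c\,q_u/L,\qquad g_u=q_t-L^2q_k,\qquad g_j=(L^2-L)q_s-q_u,$$
where $0\le c\le c_1$. Write $q_s=q_k=X/L^2$ and $\ell=L(q_u-q_t-g_t)$, and use the time $L\tau$. Then $L\lambda=(X+\ell)/n$ off the face, and $L\lambda=\ell/3$ on it. Moreover,
$$\dot X=L\lambda\ \text{ off the face},\qquad\dot\ell=q_t-X+O(1/L),\qquad\dot q_t=L^{-2}(L\lambda+c\,q_u).$$
Start with $q_t=1/3$ and let $L\to\infty$. Then $q_t$, $q_u$ and $q_j$ tend to $1/3$. In the limit, an excursion from $X=\ell=0$ obeys \eqref{eq:osc} with $\gamma=1$ and $F=1/3$. It lands with $\ell=\ell_0<0$, and then $\ell$ increases to $0$ at speed $1/3$.

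Start on the face at $\ell=\ell_0/2$, and take $h=q_t$. Over one circuit, $h$ changes by
$$L^{-2}\big(cT/3-S+o(1)\big).$$
Here $T$ is the limiting period, and $S>0$ is the integral of $|\ell|/3$ over the time spent on the face. Neither depends on $c$. Choose $c_1>3S/T$. For large $L$, Lemma~\ref{lem:close} applies with parameter $c\in[0,c_1]$.
\end{proof}

\subsection{Pattern (C)}

This orbit has large amplitude. Nearly all of the activity passes to $u$, while $t$ and $j$ fall almost to zero. A weak edge $u\to v$ and almost critical damping then produce a very small rebound. The rebound switches $s$ on, $s$ revives $j$, and $j$ silences $u$.

\begin{proof}[{\bf Proof of Proposition~\ref{prop:patterns}(C)}]
We denote the coordinate of each of the five nodes by the name of the node. Let
$$g_s=-\theta t,\qquad g_t=\xi\theta s,\qquad g_v=au,$$
$$g_j=\xi\theta s+\frac{1000s-kt}{L},\qquad g_u=p:=L(t-j)+ct,$$
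where $\xi\in[0,1]$ and the other constants are positive. These entries are compatible with $G$. We will see that $v>0$ along the solution. Every other node $i$ can therefore be kept at zero by setting $g_i=-Rv$ with $R$ large, which is allowed since $v\not\to i$.

While $t,j>0$, we have
\begin{equation}\label{eq:p}
\dot p=kt-1000s+c\,\dot t.
\end{equation}
In the coordinates $(s,t,u,v,p)$, the equations have a limit as $L\to\infty$, in which $j=t$ and $g_j=g_t$. We compute in this limit.

For small $\eta>0$, put $\kappa=e^{-2\pi/(5\eta)}$, and choose $(c,k,a)$ near $(8,4,0)$ so that
\begin{equation}\label{eq:char}
4\nu^3+(c+a)\nu^2+(k+ca)\nu+ka=4(\nu+\kappa)\big((\nu+1)^2+\eta^2\big).
\end{equation}
This is possible by the inverse function theorem. Comparing constant terms gives $a/\kappa\to1$. Below, $o(1)$ refers to $\eta\to0$. The constants are chosen in the following order: first $\eta$ small, then $\theta$ small, then $L$ large.

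{\it Arc 1: support $\sigma=\{t,j,v\}$.} Start at $p=-1$ and $v=t$, so that $t=j=v=1/3$. Here $\lambda=0$ and $\dot p=k/3$. Node $s$ stays absent since $g_s<0$, and $u$ enters when $p=0$.

{\it Arc 2: support $\{t,j,u,v\}$.} Reset time to $0$. Now $\dot t=\lambda=-(p+au)/4$, and \eqref{eq:p} gives
\begin{equation}\label{eq:arc2}
\dot u=-3\dot t-au,\qquad4\ddot t+(c-3a)\dot t+kt=a^2u.
\end{equation}
The characteristic polynomial is \eqref{eq:char}. Initially $t=1/3$ and $\dot t=u=0$, so that $\dot u=0$ and $\ddot u=k/4$. Hence
$$u=u_*\Big(e^{-\kappa\tau}-e^{-\tau}\Big(\cos\eta\tau+(1-\kappa)\frac{\sin\eta\tau}\eta\Big)\Big),\qquad u_*=1+o(1).$$
This is positive for $\tau>0$, because $e^{(1-\kappa)\tau}>1+(1-\kappa)\tau$. Comparing the coefficients of $e^{-\kappa\tau}$ in the second equation of \eqref{eq:arc2}, we obtain
$$t=t_*e^{-\kappa\tau}+e^{-\tau}\Big(b_1\cos\eta\tau+b_2\frac{\sin\eta\tau}\eta\Big),\qquad t_*=\big(\tfrac14+o(1)\big)\kappa^2,$$
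where $b_1=\frac13-t_*$ and $b_2=b_1+\kappa t_*$. Thus
$$\dot t=-\kappa t_*\big(e^{-\kappa\tau}-e^{-\tau}\cos\eta\tau\big)-(b_2/\eta+b_1\eta)\,e^{-\tau}\sin\eta\tau,$$
which is negative on $(0,\pi/\eta]$. Since $e^{-\pi/\eta}=\kappa^{5/2}$ and $\kappa t_*=O(\kappa^3)$,
$$\kappa^{-5/2}\,\dot t(\pi/\eta+x)\longrightarrow\tfrac13xe^{-x}\qquad\text{in }C^1[0,1].$$
So the first positive zero of $\lambda=\dot t$ is at time $\pi/\eta+o(1)$. The values $t_1,u_1$ at that time satisfy
$$t_1=\big(\tfrac14+o(1)\big)\kappa^2>0,\qquad f:=a^2u_1-kt_1=4\ddot t=\big(\tfrac43+o(1)\big)\kappa^{5/2}.$$
Up to that time $t$ decreases, so it is positive. So is $v=t+a\int u$. Node $s$ enters when $\lambda=\theta t$. As $\theta\to0$, this time tends to the transversal zero just found, so we may set $\theta=0$ in the next arc.

{\it Arc 3: all five nodes.} Reset time to $0$. Now $\dot s=\dot t=\lambda=-(p+au)/5$ and $\dot u=-4\dot s-au$. Using \eqref{eq:p},
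$$5\ddot s+(c-4a)\dot s=(1000-k-4a^2)s+f-a^3\int_0^\tau u.$$
For $\tau\le\kappa^{-1/4}$, the right side is at least $s+f/2$. Hence $\dot s>0$. By comparison with $5\ddot s+9\dot s=s+f/2$, the coordinate $s$ grows from order $f$ at a fixed exponential rate, as long as $u>0$. Since $s\le1$, the coordinate $u$ must reach zero within time $O(\log(1/\kappa))$. At that moment $\dot u=-4\dot s<0$ and $p=-5\dot s<0$.

Arcs 2 and 3 together last a time $O(\log(1/\kappa))$, so $a\int u=o(1)$ over them. Hence at the end of Arc 3, each of $s,t,j,v$ equals $\frac14+o(1)$.

{\it Arc 4: support $\{s,t,j,v\}$.} Here $4\lambda=\theta(t-2\xi s)$. In the slow time $\theta\tau$, with derivatives denoted by primes,
$$s'=-\tfrac14(3t+2\xi s),\qquad t'=\tfrac14(t+2\xi s),\qquad(v-s)'=t.$$
We have $\frac15\le t\le\frac12$ and $\frac3{20}\le-s'\le1$, and $v$ stays positive. So $s$ reaches zero transversally within slow time $2$, and the slow-time integrals satisfy $\int s\ge\frac1{50}$ and $\int t\le1$.

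The function $kt-1000s$ starts negative, is increasing, and has total integral at most $k-20<0$. By \eqref{eq:p}, for small $\theta$ we have $p+\lambda<0$ throughout the arc, so $u$ stays absent. At the end of the arc $p<-2$.

The solution is now back on the face $\sigma$, where $p$ increases through $-1$. Take $\ell=p$ and $h=v-t$. Condition (i) of Lemma~\ref{lem:close} holds at this return. Since $\dot h=au-\xi\theta s$, the change in $h$ is positive for $\xi=0$. For $\xi=1$ it is at most $o(1)-\frac1{50}<0$. So Lemma~\ref{lem:close} applies.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:dichotomy}}\label{sec:proofs}

It remains to check that the constructions account for all graphs. We begin with the invariant forbidden motifs of \cite{CLM}.

\begin{lemma}\label{lem:cases}
Let $G$ have $n\ge2$ nodes, a source and a target. Then $G$ is of type I, II or III, or $G$ is $Q^1_n$ or $Q^2_n$, or $G$ can oscillate.
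\end{lemma}

\begin{proof}
Suppose that $G$ cannot oscillate, and let $t$ be a target. Delete sources repeatedly, until what remains is a single node or has no source. This gives the minimal source--target decomposition of \cite{CLM}. The deleted nodes form a nonempty DAG $D$. The remaining graph $C$ contains $t$ and sends no edges to $D$.

If $|C|\le2$, then $C$ is a clique. If $|C|\ge4$, then $C=Q^2_4$ by Proposition~\ref{prop:center}. Let $C=\{t,a,b\}$. If there is no edge between $a$ and $b$, then $C$ is the path $a\leftrightarrow t\leftrightarrow b$. Otherwise, either $t$ is a sink and $C=Q^1_3$, or $C$ contains a directed $3$-cycle and is a clique by Proposition~\ref{prop:center}. The path is excluded by pattern (A), since any $s\in D$ gives $s\to t\to a$, $t\to b$ and $b\not\to a$. Two cases remain.

\underline{Case 1}: $C$ is $Q^1_3$ or $Q^2_4$. Let $a\leftrightarrow b$ be its two nodes that are not targets of $C$. No $s\in D$ sends an edge to $a$, since $s\to a\to b$, $a\to t$ and $t\not\to b$ would be pattern (A). The same holds for $b$. There is no edge $s\to j$ in $D$, since together with $a\leftrightarrow b$, $b\not\to j$ and $s\not\to b$ it would give pattern (B). Finally, if $C$ has a second target $u$, then every $k\in D$ sends an edge to $u$. Otherwise $t\leftrightarrow u$, $u\not\to a$, $b\to a$ and $k\not\to u$ would be pattern (B). Thus $G$ is $Q^1_n$ or $Q^2_n$.

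\underline{Case 2}: $C$ is a clique of size at most $3$. There is no path $s\to a\to u$ in $D$, since together with $a\to t$ and $t\not\to u$ it would give pattern (A). So every edge of $D$ starts at a source of $G$.

If $D$ has no edges, then $G$ is of type II. If every node of $D$ sends edges to all of $C$, then $G$ is of type I. Otherwise, consider any edge $s\to j$ in $D$, and any $k\in D$ and $u\in C$ with $k\not\to u$. We have $t\leftrightarrow u$ and $u\not\to j$, so the absence of pattern (B) forces $k=j$. Hence all edges of $D$ end at one node $j$, and all other nodes of $D$ send edges to all of $C$. If $|C|=2$, then $G$ is of type III. If $|C|=3$, then $G$ contains pattern (C), which is a contradiction.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:dichotomy}}]
If $G$ has no source, it can oscillate by Proposition~\ref{prop:center}. If $G$ has no target, then its complement has no source, and the same proposition applies. If $G$ has both, we use Lemma~\ref{lem:cases} and Proposition~\ref{prop:suff}.
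\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
The three types are globally stable by Proposition~\ref{prop:suff}. Conversely, let $G$ be globally stable, with $n\ge2$. Then $G$ cannot oscillate, and no $W$ with graph $G$ has two fixed points.

First, $G$ is not $Q^1_n$ or $Q^2_n$. In these graphs the clique of targets has no outgoing edges, so it always supports a fixed point. If $w_{ab}=w_{ba}=\frac12$ and all other weights are close to $-1$, then $x_a=x_b=\frac23$, with all other nodes off, is a second one. So if $G$ has a source and a target, Lemma~\ref{lem:cases} completes the proof.

Suppose that $G$ lacks a source or a target. By \cite[Section 3.3]{CLM}, some $W$ with graph $G$ then has a fixed point of full support. A sink always supports a fixed point by itself, so $G$ has no sink. If $n\ge4$, Proposition~\ref{prop:center} leaves only $Q^2_4$ and its complement. The first has been excluded, and the second has sinks. If $n=2$, then $G$ is a clique.

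Let $n=3$. If $G$ contains a directed $3$-cycle, it is a clique by Proposition~\ref{prop:center}. Otherwise, having no sink, it contains edges $a\leftrightarrow t$ and $b\to t$. Then $t$ is a target, so $b$ is not a source. The absence of a directed $3$-cycle forces $G$ to be the path $a\leftrightarrow t\leftrightarrow b$. But when $w_{ab}$ and $w_{ba}$ are large, both $\{a,t\}$ and $\{b,t\}$ support fixed points. So $G$ is a clique of size at most $3$, which is of type I.
\end{proof}

\end{document}
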